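# THE PRICE OF A GENERATED MODEL POOL: SHARP POOL SIZES AND EXPERIMENTAL BUDGETS FOR MECHANISM OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A designer who must tune a mechanism from few experiments can ask a language model for a pool of behavioral models and plan the experiments on that pool. Such a pool is finite, most of it may be irrelevant, and its relevant members may be inaccurate. We determine what these three defects cost. The benchmark is a designer who knows the true prior over behavior and runs $n$ experiments. Suppose that a $1/B$ share of the generator's output approximates that prior. To first order in the exponent, a pool of $Be^{nC_1}$ models and a budget of $Be^{nC_2}$ experiments suffice to match the benchmark, and in the worst case each is necessary. Here $C_1$ is the Shannon capacity of the set of possible response laws, and $C_2$ is the largest capacity of a set of laws that model error makes confusable. Sufficiency follows from a finite-sample guarantee for a new strategy that caps the influence of each pool member. This strategy competes with every adaptive plan, and needs a pool only as large as the information gathered by that plan requires. Bayesian information maximization on the pool has no such guarantee.

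## 1 INTRODUCTION

The best reserve price or bid fee in an auction depends on how participants behave, and experiments with participants are expensive. Prior knowledge of behavior can replace many of these experiments, but a reliable prior is rarely available.

Anonymous (2027) propose to obtain one from a large language model (LLM). They generate a pool of parametric behavioral models before seeing data and run sequential Bayesian design on it. Their strategy **BUFS** maximizes information about the model, and their strategy **MUFS** maximizes information about the optimal mechanism parameter. They report that the pool can help even when it omits the true model. They leave open how pool quality governs performance, noting that diversity can both improve the approximation and add uncertainty.

We answer this question by treating the LLM as an unknown distribution from which the pool is sampled. The difficulty is that experiments are chosen with the same pool that is later used to interpret them. An experiment can identify the best mechanism for every pool member and still be useless on the real agents. Our approach lets each model vote for the experimental paths that would serve it, and trusts a path only after many models have voted for it.

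We make three contributions. **(i) A Finite-Sample Guarantee**: One strategy competes with every plan built from the true prior, for any generator. It needs no member of the pool to be close to the truth, and it does not need to know which share of the pool is relevant (Theorem 1). **(ii) Exact Thresholds**: We find the optimal exponents of the pool size and of the budget for every finite outcome space and every compact notion of per-experiment error (Theorem 2). **(iii) A Separation from Planning with the Pool Posterior**: BUFS and MUFS can have a constant gap at any pool size, even with a perfectly calibrated generator, on instances that a trimmed rule solves (Propositions 1 and 2).

## 2 RELATED WORK

**Planning with Sampled Models** Simchowitz et al. (2021) bound the loss from a wrong prior by its total variation distance from the right one. A finite pool is at distance one from every nonatomic prior. Bounds for sampled models depend instead on the complexity of the policy class (Kearns et al., 1999), the size of the competing policy tree (Somani et al., 2013), a uniform bound on importance weights (Lim et al., 2023), or the dimension and smoothness of the prior (Rimon et al., 2022). They assume samples from the correct distribution. Our bound depends on a typical likelihood ratio along the competing plan alone, and it allows an incorrect generator. Without adaptivity, the principle that the sample size is exponential in the information is due to Han and Verdú (1993) and Chatterjee and Diaconis (2018). Chawla et al. (2020) observe that outcomes which encode the best action obstruct learning from samples. Our pool lower bound quantifies their idea.

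**Experimental Design under Misspecification** Du et al. (2020) and Lattimore et al. (2020) show that small errors in a linear model can force an exponentially long search. Our budget lower bound hides the optimum in a similar way. Price and Zhou (2023) give a competitive agnostic learner for a given binary class. Chen and Rakhlin (2025) give upper and lower bounds for robust decision making when a known class of constraints contains the truth. Abdulsamad et al. (2026) develop a maximin information criterion. In our problem the class itself is seen only through samples. Ma et al. (2026) show that information maximization can miss errors of the class, and Kriz et al. (2026) study flawed hypothesis sets for LLMs empirically. To our knowledge, neither Theorem 1 nor the joint thresholds of Theorem 2 were known.

**Learning from Mostly Irrelevant Data** Producing a short list from untrusted samples and checking it on trusted data follows Charikar et al. (2017). Serving every subpopulation with a few random draws is related to stable lotteries (Cheng et al., 2019), and doing so through online learning is related to Tosh and Hsu (2022). Our potential combines the $p$-norm method (Grove et al., 2001) with recursive smoothing on decision trees (Hoda et al., 2010). We add a relative cap on each update, which makes the guarantee depend on information rather than tree size.

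## 3 PROBLEM FORMULATION

The sets $\mathcal E$ of experiments, $\mathcal Y$ of outcomes and $\mathcal Z$ of mechanism parameters are finite. Logarithms are natural.

**Behavioral Models** A *model* $\psi$ consists of response laws $P_\psi(\cdot\mid e)\in\Delta(\mathcal Y)$ and an objective $f_\psi:\mathcal Z\to[0,1]$, such as expected revenue. A *family* $\phi$ is a distribution over models, for example a functional form with a prior on its behavioral parameter. A single model is a special case. The true model $\psi^*$ is drawn once from an unknown *true prior*.

**Sequential Experiments** Experiment $e$ returns an independent draw from $P_{\psi^*}(\cdot\mid e)$. The designer may also run a *trial* of $z$, which returns an independent variable in $[0,1]$ with mean $f_{\psi^*}(z)$. Both count toward the budget $T$. Trials with outcomes in $\mathcal Y$ may also be listed in $\mathcal E$. For a history $h=(e_1,y_1,\dots,e_n,y_n)$, write $L_\psi(h)=\prod_tP_\psi(y_t\mid e_t)$.

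**Generated Pool** The pool $\phi_1,\dots,\phi_K$ is drawn i.i.d. from an unknown *generator* $\mu$, independently of $\psi^*$. The designer fixes a nonempty compact *tolerance set* $\mathcal R\subseteq\Delta(\mathcal Y)^2$. A pair $(P,P^*)\in\mathcal R$ means that the truth may be $P^*$ when a model predicts $P$. Examples are all pairs within a given total variation or Hellinger distance. We assume that every generated response law occurs as a first coordinate of $\mathcal R$.

**Assumption 1.** The true model can be coupled with a family $\phi$ and a *stand-in* model $\psi$ so that:

1. the law $\nu$ of $\phi$ satisfies $\nu\le B\mu$, and $\psi$ has conditional law $\phi$ given $\phi$;
2. almost surely, $(P_\psi(\cdot\mid e),P_{\psi^*}(\cdot\mid e))\in\mathcal R$ for every $e$;
3. $\mathbb E\|f_\psi-f_{\psi^*}\|_\infty\le\alpha$.

Thus a $1/B$ share of the generator approximates the true prior, and the remainder is arbitrary. The triple $(\phi,\psi,\psi^*)$ is independent of the pool, so the stand-in may be far from all $K$ members.

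**Experimental Design Problem** The gap of a final choice $\hat z$ is
$$G(\hat z)=\max_zf_{\psi^*}(z)-f_{\psi^*}(\hat z).$$
A *plan* $\pi$ chooses $n\ge1$ experiments from $\mathcal E$ adaptively and deterministically, and then outputs $z_\pi(h)$. Let $H(\pi)$ be its set of $|\mathcal Y|^n$ histories, and let $G(\pi)$ be its expected gap under the true prior. We ask which $K$ and $T$ let a designer who sees only the pool approach $\min_\pi G(\pi)$.

## 4 OUR FRAMEWORK

The framework learns a randomized plan from the pool. It runs that plan several times on the real agents, and uses trials to select among the resulting mechanisms.

### 4.1 CORRECTING OUTCOMES FOR MODEL ERROR

Let $\mathcal P$ be the set of second coordinates of $\mathcal R$, that is, the possible true laws. For $P^\circ\in\mathcal P$, define the laws *confusable* with $P^\circ$:
$$\mathcal A(P^\circ)=\{P^*:\ (P,P^*)\in\mathcal R\text{ and }(P,P^\circ)\in\mathcal R\text{ for some }P\}.$$

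A *correction* repeats an experiment $d$ times and turns the results into one synthetic outcome by a fixed randomized rule. Let $\Gamma(P^\circ)$ be the law of that outcome when the true law is $P^\circ$. The identity correction has $d=1$.

Consider any process that, at each step $t\le n$, chooses $P_t^\circ\in\mathcal P$ and $P_t\in\mathcal A(P_t^\circ)$ from the past and then draws $y_t\sim P_t$. Taking the supremum over these processes, define
$$\beta(D)=\sup\ \Pr\left(\prod_{t=1}^nP_t(y_t)>D\prod_{t=1}^n\Gamma(P_t^\circ)(y_t)\right).\tag{1}$$
If $\mathcal R$ allows no error, the identity correction has $\beta(1)=0$.

### 4.2 A SOLUTION VIA THE CAPPED-VOTE STRATEGY

The *Capped-Vote Strategy* (**CVS**) takes positive integers $m$ and $\ell$, the numbers of runs and of trials per run. Set
$$J=|\mathcal E|^n|\mathcal Z|,\qquad p=2+\log J,\qquad \lambda=\frac1{(n+1)p},\qquad w_0=\frac1{3m|\mathcal Y|^n}.$$

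**From Weights to a Plan** CVS keeps a positive weight $W(h,z)$ for each complete history and mechanism. For complete $h$, let $\Phi(h)=\|W(h,\cdot)\|_p$. For shorter $h$, let
$$\Phi(h,e)=\sum_y\Phi(h,e,y),\qquad\Phi(h)=\|\Phi(h,\cdot)\|_p.$$
The associated randomized plan $q$ chooses $e$ with probability proportional to $\Phi(h,e)^{p-1}$. At the end it chooses $z$ with probability proportional to $W(h,z)^{p-1}$. Let $q(h,z)$ be the product of its $n+1$ choice probabilities along $(h,z)$.

**Votes** Fix $q$, a model $\psi$ and a level $u\in[0,1]$. For every partial history and next experiment $e$, let an adversary select $P^\circ$ with $(P_\psi(\cdot\mid e),P^\circ)\in\mathcal R$. The outcome is then drawn from $\Gamma(P^\circ)$.

Let $s_\psi(u)$ be the least probability, over these selections, that $q$ outputs a mechanism with $f_\psi(z)>u$. Let $Q_{\psi,u}(h)$ be the product of the outcome probabilities along $h$ under a minimizing selection. Backward induction finds such a selection, and compactness lets us choose it measurably. The vote of a family is
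$$g_{q,\phi}(h,z)=\mathbb E_{\psi\sim\phi}\int_0^1Q_{\psi,u}(h)\,\mathbb I\{f_\psi(z)>u\}\,(1-s_\psi(u))^m\,du.\tag{2}$$
The last factor suppresses the votes of models that $m$ runs of $q$ already serve well.

**Algorithm 1: Capped-Vote Strategy**

1. Set $W_1\equiv w_0$.
2. For $k=1,\dots,K$, let $q_k$ be the plan associated with $W_k$. Update each coordinate by
$$W_{k+1}=W_k+\min\{g_{q_k,\phi_k},\ \lambda W_k\}.$$
3. Draw $k$ uniformly. Run $q_k$ independently $m$ times on the real agents, feeding it corrected outcomes.
4. Give each of the $m$ outputs $\ell$ trials, and return the one with the highest average.

CVS uses $T=m(nd+\ell)$ experiments and trials in total.

### 4.3 A GUARANTEE FOR EVERY GENERATOR

Let $L_\phi(h)=\mathbb E[L_{\psi^*}(h)\mid\phi]$ under the coupling of Assumption 1. With $h$ generated by running $\pi$ on $\psi^*$, define the *information tail*
$$\tau_\pi(A)=\inf_{\bar Q\in\Delta(H(\pi))}\Pr\big(L_\phi(h)>A\,\bar Q(h)\big).\tag{3}$$
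When $\bar Q$ is the marginal law of $h$, the variable $\log(L_\phi/\bar Q)$ has mean $I(\phi;h)$. So $\tau_\pi(A)$ is small if $\pi$ usually gathers fewer than $\log A$ nats about the family.

**Theorem 1.** *Let $r=1+(2/\lambda)\log(1/(\lambda w_0))$. Under Assumption 1, for every plan $\pi$ and all $A,D\ge1$, CVS satisfies*
$$\mathbb E\,G(\hat z)\le G(\pi)+\underbrace{\tau_\pi(A)+\frac{rBA}{K}}_{\text{finite pool}}+\underbrace{\beta(D)+\frac{4BD}{m}}_{\text{finitely many runs}}+2\alpha+\sqrt{\frac{\log m}{2\ell}}.$$

The proof is in Appendix A.1. The factor $r$ is polynomial in $n$ and in the logarithms of $|\mathcal E|$, $|\mathcal Y|$, $|\mathcal Z|$ and $m$. CVS does not take $B$, $A$, $D$ or $\alpha$ as input, so the bound holds for the best coupling and the best plan.

**What the Pool Pays For** The bound only improves as $K$ grows. It charges for information about the family, and does not charge for information about a parameter within a family. It also ignores the information in experiments that $\pi$ does not use.

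This gives plans that concentrate on a few designs a precise advantage. If $\pi$ uses at most $v$ distinct experiments on each path, then for every generator
$$\tau_\pi\big((n+1)^{v(|\mathcal Y|-1)}\big)=0\tag{4}$$
(Appendix A.2). For fixed $v$ and $|\mathcal Y|$, the factor $A$ is then polynomial in $n$.

For unrestricted plans, the uniform $\bar Q$ gives $\tau_\pi(|\mathcal Y|^n)=0$. The resulting term $rB|\mathcal Y|^n/K$ is optimal up to the factor $O(r)$ for noiseless responses (Appendix A.3).

## 5 OPTIMALITY AND COMPARISONS

### 5.1 EXACT THRESHOLDS FOR POOL SIZE AND BUDGET

The capacity of a nonempty compact set $\mathcal S\subseteq\Delta(\mathcal Y)$ is
$$\operatorname{Cap}(\mathcal S)=\inf_Q\sup_{P\in\mathcal S}\mathrm{KL}(P\|Q).$$
Define
$$C_1=\operatorname{Cap}(\mathcal P),\qquad C_2=\sup_{P^\circ\in\mathcal P}\operatorname{Cap}(\mathcal A(P^\circ)).$$

Fix $\mathcal Y$, $\mathcal R$ and $b,\kappa,\rho\ge0$. Put $B=e^{bn}$, $K=\lceil e^{\kappa n}\rceil$, $T=\lceil e^{\rho n}\rceil$ and $\alpha=0$. The minimax excess gap is
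$$\Delta_n=\sup_{|\mathcal E|,|\mathcal Z|\le e^{n^2}}\ \inf_{\text{designer}}\ \sup\Big(\mathbb E\,G(\hat z)-\min_\pi G(\pi)\Big).$$
The inner supremum is over generators and true priors satisfying Assumption 1. The designer may use any randomized adaptive strategy and any final decision rule.

**Theorem 2.** *If $\kappa>b+C_1$ and $\rho>b+C_2$, then $\Delta_n\to0$, and CVS with a suitable correction achieves this limit. If $\kappa<b+C_1$ or $\rho<b+C_2$, then $\Delta_n\to1$.*

The proof is in Appendix A.3. The feasible region is a quadrant. In the worst case, more generated models cannot replace experiments. More experiments cannot replace generated models either, as long as there are too many mechanisms to try them all.

**The Diversity Trade-Off** A broader generator may approximate the truth within a smaller tolerance while assigning less mass to that approximation. Theorem 2 gives the worst-case exchange rate. The logarithm of the budget is $\log B+nC_2$ to first order. Lowering $C_2$ by $\delta$ is therefore worth diluting the relevant models by a factor of up to $e^{n\delta}$.

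**Binary Outcomes** Suppose true response probabilities lie in $[\frac12-\gamma,\frac12+\gamma]$ and stand-ins err by at most $\eta$, where $0<2\eta\le\gamma\le\frac14$. In this range, KL divergence is comparable to the squared difference of the means. Hence $C_1=\Theta(\gamma^2)$ and $C_2=\Theta(\eta^2)$, and the thresholds are
$$K=B\,e^{\Theta(n\gamma^2)},\qquad T=B\,e^{\Theta(n\eta^2)}.$$
The identity correction already gives $\beta(D)\le e^{22n\eta^2}/D$ (Appendix A.2). By Theorem 1, errors of order $\sqrt{\log n/n}$ therefore cost only a polynomial factor in the budget.

### 5.2 COMPARISON WITH BUFS AND MUFS

Call the generator *calibrated* if Assumption 1 holds with $B=1$ and $\psi=\psi^*$. In this case a trimmed mean (see Lugosi and Mendelson, 2021) removes the need for repeated runs and trials.

For each $(h,z)$, compute the $K$ numbers $\mathbb E_{\psi\sim\phi_k}[L_\psi(h)f_\psi(z)]$. Discard the $r_0$ largest, and let $\hat X(h,z)$ be the sum of the rest divided by $K$. The *trimmed plan* $\hat\pi$ maximizes $\sum_{h\in H(\pi)}\hat X(h,z_\pi(h))$ over plans $\pi$.

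**Proposition 1.** *Let $\varepsilon\in(0,1)$ and $r_0=\lceil6\varepsilon^{-2}\log(2J|\mathcal Y|^n/\varepsilon)\rceil$. For a calibrated generator, every plan $\pi$ and every $A\ge1$,*
$$\mathbb E\,G(\hat\pi)\le G(\pi)+\tau_\pi(A)+\frac{r_0A}{K}+2\varepsilon.$$

Now consider BUFS and MUFS with exact information criteria and a uniform prior on the pool. Both finish by maximizing the posterior mean objective.

**Proposition 2.** *For all $K,T\ge1$ and $\delta\in(0,1)$, there is a calibrated instance with $|\mathcal E|=3$, $|\mathcal Z|=2$ and $|\mathcal Y|=\lceil2K^2/\delta\rceil$ such that:*

1. *a one-experiment plan has $G(\pi)=0.08$ and $\tau_\pi(2)=0$;*
2. *BUFS and MUFS have expected gap at least $0.4-\delta$ after $T$ experiments.*

For fixed $\delta$, Proposition 1 gives a gap of at most $0.08+o(1)$ on these instances as $K\to\infty$, from a single experiment. The proofs are in Appendices A.4 and A.5.

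## 6 CONCLUSION

A generated pool can replace the true prior without containing the true model or anything close to it. The pool size pays for the information that a good plan gathers. The budget pays for the information that model error can conceal. Irrelevant models multiply both costs by $B$.

The results are statistical. CVS enumerates histories, so its running time is exponential in $n$. The lower bounds use abstract worst-case instances, and particular auctions may be much easier. An open question is how the thresholds change when the generator can be queried again after outcomes are observed.

## A ADDITIONAL THEORETICAL ANALYSIS

### A.1 PROOF OF THEOREM 1

The first two steps show that the votes for any plan, once truncated, have a small total. The third shows that a plan which outperforms CVS would receive large truncated votes. The fourth accounts for deployment.

**Step 1: The potential grows slowly.** Let $x\in\mathbb R^N$ be positive, and let $0\le a\le\lambda x$ coordinatewise. Convexity of the norm gives
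$$\|x+a\|_p-\|x\|_p\le\sum_ia_i\left(\frac{x_i+a_i}{\|x+a\|_p}\right)^{p-1}\le e^{\lambda p}\sum_ia_i\left(\frac{x_i}{\|x\|_p}\right)^{p-1}.$$
By Hölder's inequality, $\sum_i(x_i/\|x\|_p)^{p-1}\le N^{1/p}$. Therefore
$$\|x+a\|_p-\|x\|_p\le e^{\lambda p}N^{1/p}\sum_ia_i\frac{x_i^{p-1}}{\sum_jx_j^{p-1}}.\tag{5}$$

Each value of $\Phi$ is monotone and homogeneous of degree one in $W$. One update therefore raises each value by a factor of at most $1+\lambda$, so (5) applies at all $n+1$ choice levels. Its constants multiply to $e^{\lambda p(n+1)}J^{1/p}\le e^2$.

Write $\Phi_k$ for the value at the empty history under $W_k$, and $g_k=g_{q_k,\phi_k}$. Then
$$\Phi_{k+1}-\Phi_k\le e^2\sum_{h,z}q_k(h,z)g_k(h,z)=e^2\,\mathbb E_{\psi\sim\phi_k}\int_0^1s_\psi(u)(1-s_\psi(u))^m\,du\le\frac em.$$
The equality uses the definition of $Q_{\psi,u}$. The last inequality uses $se^{-sm}\le1/(em)$.

Initially $\Phi_1=w_0|\mathcal Y|^nJ^{1/p}\le1/m$. A norm dominates each of its coordinates, so every plan $\pi$ satisfies
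$$\sum_{h\in H(\pi)}W_{K+1}(h,z_\pi(h))\le\Phi_{K+1}\le\frac{1+eK}m\le\frac{4K}m.\tag{6}$$

**Step 2: Each coordinate is capped at most $r$ times.** Fix $(h,z)$, and call round $k$ *capped* if $g_k(h,z)>\lambda W_k(h,z)$. Since $g_k\le1$, this requires $W_k(h,z)<1/\lambda$. Each capped round multiplies the weight by $1+\lambda$.

If there are $c\ge1$ capped rounds, it follows that $w_0(1+\lambda)^{c-1}<1/\lambda$. Since $\log(1+\lambda)\ge\lambda/2$, we get $c\le r$. Every other round adds its entire vote to the weight. Hence, for every $a\ge0$,
$$\sum_{k=1}^K\min\{g_k(h,z),a\}\le W_{K+1}(h,z)+ra.\tag{7}$$

Fix $\pi$ and $\bar Q\in\Delta(H(\pi))$, and define
$$\Psi(q,\phi)=\sum_{h\in H(\pi)}\min\{D\,g_{q,\phi}(h,z_\pi(h)),\ A\,\bar Q(h)\}\ \ge0.$$
Apply (7) with $a=A\bar Q(h)/D$, sum over $h$, and use (6). This gives
$$\sum_{k=1}^K\Psi(q_k,\phi_k)\le\frac{4DK}m+rA.$$

Let $q$ be the plan drawn in step 3 of Algorithm 1. Since $q_k$ is independent of $\phi_k$, the expectation of the left side is $K\,\mathbb E\int\Psi(q,\cdot)\,d\mu$. Now use $\nu\le B\mu$ and $\Psi\ge0$:
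$$\mathbb E\int\Psi(q,\cdot)\,d\nu\le\frac{4BD}m+\frac{rBA}K.\tag{8}$$

**Step 3: A better plan would receive large votes.** Fix $q$, and let $(\phi,\psi,\psi^*)$ be the coupled triple. Define
$$V=\mathbb E\sum_{h\in H(\pi)}L_{\psi^*}(h)f_\psi(z_\pi(h)),\qquad U(q)=\mathbb E\int_0^1\big(1-(1-s_\psi(u))^m\big)\,du.$$
For $h\in H(\pi)$, put
$$x(h)=\int_0^1L_{\psi^*}(h)\,\mathbb I\{L_{\psi^*}(h)\le DQ_{\psi,u}(h)\}\,\mathbb I\{f_\psi(z_\pi(h))>u\}\,(1-s_\psi(u))^m\,du.$$

By (2), $\mathbb E[x(h)\mid\phi]\le Dg_{q,\phi}(h,z_\pi(h))$. Also $\mathbb E[x(h)\mid\phi]\le L_\phi(h)$. The term of $\Psi(q,\phi)$ indexed by $h$ is therefore at least
$$\mathbb E[x(h)\mid\phi]-L_\phi(h)\,\mathbb I\{L_\phi(h)>A\bar Q(h)\}.$$
Summing and averaging gives
$$\int\Psi(q,\cdot)\,d\nu\ge\mathbb E\sum_hx(h)-\Pr\big(L_\phi(h)>A\bar Q(h)\big).\tag{9}$$

Now fix $\psi$, $\psi^*$ and $u$. At each step of $\pi$, the true law and the adversary's law $P^\circ$ are both paired in $\mathcal R$ with the law of $\psi$. The true law thus belongs to $\mathcal A(P^\circ)$. By (1), the first indicator in $x(h)$ removes probability at most $\beta(D)$.

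Next, $cw\ge c-(1-w)$ for $c,w\in[0,1]$. Apply this with $w=(1-s_\psi(u))^m$ and with $c$ the probability that $f_\psi(z_\pi(h))>u$. Integrating over $u$ and averaging yields
$$\mathbb E\sum_hx(h)\ge V-U(q)-\beta(D).$$
Combine this with (8) and (9), and take the infimum over $\bar Q$:
$$\mathbb E\,U(q)\ge V-\tau_\pi(A)-\beta(D)-\frac{4BD}m-\frac{rBA}K.\tag{10}$$

**Step 4: Deployment.** Given $q,\psi,\psi^*$, the outputs $z_1,\dots,z_m$ are independent. The true response laws form one of the adversary's admissible selections. So each output has $f_\psi(z_j)>u$ with probability at least $s_\psi(u)$. It follows that
$$\mathbb E\max_jf_{\psi^*}(z_j)\ge\mathbb E\max_jf_\psi(z_j)-\alpha\ge\mathbb E\,U(q)-\alpha.$$

The error of each trial average is centered and sub-Gaussian with variance proxy $1/(4\ell)$. The loss from selecting the highest average is at most the largest error minus the error of the best candidate. Its expectation is therefore at most $\sqrt{\log m/(2\ell)}$.

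Finally, $V\ge\mathbb E\max_zf_{\psi^*}(z)-G(\pi)-\alpha$. Substituting these three bounds into (10) proves the theorem. $\square$

### A.2 BOUNDS ON THE TAIL TERMS

**Few distinct experiments.** Let $\bar Q$ predict the outcomes of each experiment separately, using a uniform prior on $\Delta(\mathcal Y)$. For a given experiment, this predictor is uniform over the count vectors and then uniform over the sequences with those counts. There are at most $(n+1)^{|\mathcal Y|-1}$ count vectors.

An i.i.d. law gives a sequence probability at most the reciprocal of the number of sequences with its counts. Hence $L_{\psi^*}(h)\le(n+1)^{v(|\mathcal Y|-1)}\bar Q(h)$. Averaging given $\phi$ proves (4).

**Binary outcomes.** Confusable means differ by at most $2\eta$ and lie in $[\frac14,\frac34]$. Thus
$$\sum_y\frac{P_t(y)^2}{P_t^\circ(y)}\le1+\frac{(2\eta)^2}{3/16}\le e^{22\eta^2}.$$
The likelihood ratio in (1) has mean at most $e^{22n\eta^2}$, and Markov's inequality gives the stated bound on $\beta$.

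**Lemma 1.** *Fix $\delta>0$. Then $\tau_\pi(e^{n(C_1+3\delta)})\to0$, uniformly over instances and plans. There is also a correction, depending only on $\mathcal R$ and $\delta$, for which $\beta(e^{n(C_2+3\delta)})\to0$.*

*Proof.* We first record a concentration bound. Suppose $P_t,Q_t$ are chosen from the past, $\mathrm{KL}(P_t\|Q_t)\le c$, and $Q_t(y)\ge q_{\min}>0$ for all $y$. Under $y_t\sim P_t$, the log ratios have conditional means at most $c$. Their conditional variances are bounded in terms of $|\mathcal Y|$ and $q_{\min}$. Chebyshev's inequality for the centered sum gives
$$\Pr\left(\sum_{t\le n}\log\frac{P_t(y_t)}{Q_t(y_t)}>n(c+\delta)\right)=O\!\left(\frac1{n\delta^2}\right).\tag{11}$$

For the first claim, choose $Q$ with full support and $\sup_{P\in\mathcal P}\mathrm{KL}(P\|Q)\le C_1+\delta$. Full support is obtained by mixing in a little of the uniform law. Take $\bar Q(h)=\prod_tQ(y_t)$. By (11), $L_{\psi^*}/\bar Q\le e^{n(C_1+2\delta)}$ with probability tending to one. Also $\mathbb E[L_\phi(h)/L_{\psi^*}(h)]\le1$, so this ratio exceeds $e^{n\delta}$ with probability at most $e^{-n\delta}$. Multiplying the two ratios proves the claim.

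For the second claim, choose for each $P^\circ\in\mathcal P$ a full-support $Q$ such that $P^\circ$ belongs to
$$O_Q=\{P'\in\mathcal P:\ \mathrm{KL}(P^*\|Q)<C_2+\delta\text{ for all }P^*\in\mathcal A(P')\}.$$
The set of pairs $(P^*,P')$ with $P^*\in\mathcal A(P')$ is compact, and $\mathrm{KL}(\cdot\|Q)$ is continuous. The complement of $O_Q$ is thus a projection of a compact set, so $O_Q$ is open in $\mathcal P$.

Take a finite subcover $O_{Q_1},O_{Q_2},\dots$. By the Lebesgue number lemma, there is $\gamma>0$ such that every subset of $\mathcal P$ of diameter at most $2\gamma$ lies in one member of this subcover.

The correction computes the empirical law $\hat P$ of $d$ repetitions. It picks $j$ such that $O_{Q_j}$ contains every point of $\mathcal P$ within $\gamma$ of $\hat P$, and outputs a draw from $Q_j$. Choose $d$ so that $\|\hat P-P^\circ\|\le\gamma$ with probability at least $e^{-\delta}$ for every $P^\circ$.

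Then $\Gamma(P^\circ)$ dominates $e^{-\delta}$ times a mixture of those $Q_j$ for which $P^\circ\in O_{Q_j}$. By convexity of KL divergence,
$$\mathrm{KL}(P^*\|\Gamma(P^\circ))\le C_2+2\delta\qquad\text{for all }P^*\in\mathcal A(P^\circ).$$
Moreover, $\Gamma(P^\circ)(y)\ge\min_{j,y'}Q_j(y')>0$. Applying (11) completes the proof. $\square$

### A.3 PROOF OF THEOREM 2

**Sufficiency.** Choose $\delta>0$ with $\kappa>b+C_1+5\delta$ and $\rho>b+C_2+5\delta$. Use the correction from Lemma 1 and set
$$A=e^{n(C_1+3\delta)},\qquad D=e^{n(C_2+3\delta)},\qquad m=\lceil BDe^{n\delta}\rceil,\qquad\ell=n^2.$$
Then $r$ is polynomial in $n$, and $m(nd+\ell)\le T$ for large $n$. Every excess term in Theorem 1 tends to zero uniformly. Constant objectives show that $\Delta_n\ge0$, so $\Delta_n\to0$.

**Codes.** The lower bounds use the channel coding theorem (Shannon, 1948), together with the identity between $\operatorname{Cap}$ and channel capacity (Kemperman, 1974), in the following form. Let $\mathcal S\subseteq\Delta(\mathcal Y)$ be nonempty and compact, let $\delta>0$, and put $M=\lceil e^{n(\operatorname{Cap}(\mathcal S)-\delta)}\rceil$. There are words $c_1,\dots,c_M\in\mathcal S^n$ and a decoder that recovers a uniform index $i$ from independent draws $y_t\sim c_{i,t}$ with probability $\sigma_n\to1$.

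In both constructions below, each family is a single model and trials return the objective without noise.

**Necessity of the pool size.** Take a code over $\mathcal P$. Let $\mathcal E=[n]$ and $\mathcal Z=[N]$, and draw independent uniform labels $z_1,\dots,z_M\in\mathcal Z$.

True model $i$ answers experiment $t$ with law $c_{i,t}$ and has objective $\mathbb I\{z=z_i\}$. Its stand-in has the same objective and fixed response laws compatible under $\mathcal R$. Add a null model and a compatible stand-in, both with objective zero.

Fix $\omega\in(0,1]$. The true prior puts mass $\omega/M$ on each model $i$ and the rest on the null model. The generator puts mass $\omega/(BM)$ on each stand-in $i$ and the rest on the null stand-in. Assumption 1 holds. The plan that decodes $i$ and returns its label earns at least $\omega\sigma_n$.

Given true model $i$, its stand-in is drawn into the pool with probability at most $\omega K/(BM)$. Otherwise $z_i$ is uniform and independent of the pool and of all responses to $\mathcal E$. Trials return zero until they hit $z_i$, so the trials and the final answer find it with probability at most $(T+1)/N$. For some labeling, the excess gap is therefore at least
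$$\omega\left(\sigma_n-\frac{\omega K}{BM}-\frac{T+1}N\right).\tag{12}$$
If $\kappa<b+C_1$, take $\omega=1$, $\delta<b+C_1-\kappa$ and $N=\lfloor e^{n^2}\rfloor$. Then (12) tends to one.

If $\mathcal P$ contains all point masses, we may instead take $M=|\mathcal Y|^n$ and $\sigma_n=1$. With $\omega=\min\{1,BM/(4K)\}$ and $N\ge4(T+1)$, the bound (12) is at least $\omega/2$. This proves the optimality claim in Section 4.3.

**Necessity of the budget.** Suppose $\rho<b+C_2$. Choose $P^\circ$ and $\delta>0$ with $\rho<b+\operatorname{Cap}(\mathcal A(P^\circ))-\delta$, and take a code over $\mathcal A(P^\circ)$. For each $i,t$, choose $P_{i,t}$ such that both $(P_{i,t},c_{i,t})$ and $(P_{i,t},P^\circ)$ lie in $\mathcal R$.

Let $\mathcal E=[N]\times[n]$, viewed as $N$ blocks of $n$ experiments, and let $\mathcal Z=[\lfloor B\rfloor]\times[M]$. Stand-in $(j,i)$ answers experiment $t$ of every block with law $P_{i,t}$, and has objective $\mathbb I\{z=(j,i)\}$. The generator is uniform over these stand-ins.

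For each $j$ and each block $x$, define a true prior by drawing $i$ uniformly. The true model has the objective of stand-in $(j,i)$. It responds with the word $c_i$ in block $x$ and with $P^\circ$ everywhere else. Assumption 1 holds. A plan that knows $j$ and $x$ decodes block $x$ and earns $\sigma_n$.

Now draw $(j,x)$ uniformly. The generator does not depend on $(j,x)$, so the pool is independent of $(j,x,i)$. Consider a reference run of the designer in which every experiment has law $P^\circ$ and every trial returns zero. This run is also independent of $(j,x,i)$.

Couple the real run to agree with the reference run until it enters block $x$ or tries mechanism $(j,i)$. The designer can succeed only if the reference run does one of these things or outputs $(j,i)$. Its average value is therefore at most
$$\frac TN+\frac{T+1}{\lfloor B\rfloor M}.$$
With $N=\lfloor e^{n^2}/n\rfloor$, this tends to zero, and both size restrictions hold for large $n$. Some $(j,x)$ thus gives an excess gap of $1-o(1)$. $\square$

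### A.4 PROOF OF PROPOSITION 1

The bound is trivial if $K\le r_0$, so assume $K>r_0$. Fix $(h,z)$. Let $X=\mathbb E_{\psi\sim\phi}[L_\psi(h)f_\psi(z)]$ for $\phi\sim\mu$, and let $X_1,\dots,X_K$ be its values on the pool.

**The estimate is rarely too high.** Let $a$ be the least nonnegative number with $\Pr(X>a)\le r_0/(2K)$. By Chernoff's bound, at most $r_0$ of the $X_k$ exceed $a$, except with probability $e^{-r_0/6}$. On that event,
$$K\hat X\le\sum_k\min\{X_k,a\}.$$
If $a=0$, this gives $\hat X=0$. If $a>0$, then $\Pr(X\ge a)\ge r_0/(2K)$. The variables $\min\{X_k,a\}/a$ lie in $[0,1]$, and their sum has mean at least $r_0/2$. A second Chernoff bound shows that
$$\Pr\big(\hat X>(1+\varepsilon)\mathbb EX\big)\le2e^{-\varepsilon^2r_0/6}.$$
By a union bound, $\hat X\le(1+\varepsilon)\mathbb EX$ holds for all $J|\mathcal Y|^n$ pairs with probability at least $1-\varepsilon$.

Let $V(\pi)$ be the expected objective of a plan, and let $\hat V(\pi)\in[0,1]$ be its trimmed score. On the event above,
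$$V(\hat\pi)\ge\frac{\hat V(\hat\pi)}{1+\varepsilon}\ge\hat V(\pi)-\varepsilon.$$
Hence $\mathbb EV(\hat\pi)\ge\mathbb E\hat V(\pi)-2\varepsilon$.

**Trimming costs little along $\pi$.** For every $c\ge0$, we have $K\hat X\ge\sum_k\min\{X_k,c\}-r_0c$. Since $X\le L_\phi(h)$, we also have
$$\min\{X,c\}\ge X-L_\phi(h)\,\mathbb I\{L_\phi(h)>c\}.$$
Take $z=z_\pi(h)$ and $c=A\bar Q(h)$, sum over $H(\pi)$, and optimize $\bar Q$. This gives $\mathbb E\hat V(\pi)\ge V(\pi)-\tau_\pi(A)-r_0A/K$, and the result follows. $\square$

### A.5 PROOF OF PROPOSITION 2

Let $S=\lceil2K^2/\delta\rceil$. A model is a uniform pair $(a,b)\in\mathbb Z_S\times\{0,1\}$. Its objective is $0.9$ at $z=b$ and $0.1$ at the other mechanism. Two of the experiments are Bernoulli trials of the two mechanisms. The third returns $a+j\bmod S$ with probability proportional to $\xi^j$, for $0\le j<S$ and a small $\xi>0$.

One trial identifies $b$ with probability $0.9$, which gives gap $0.08$. Its likelihood is at most $1.8$ times the uniform law on $\{0,1\}$, so $\tau_\pi(2)=0$.

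Except with probability $K^2/S\le\delta/2$, the pool members have distinct values of $a$. Assume this. Call the member minimizing $(a^*-a_k)\bmod S$ the *leader*, where $(a^*,b^*)$ is the truth. The leader's label is independent of $b^*$.

If all pool labels agree, both strategies output the leader's label. Otherwise, let $H(b)>0$ be the entropy of the label on the pool. As $\xi\to0$, the third experiment gives information tending to $\log K$ about the model and to $H(b)$ about the optimal mechanism. A trial gives strictly less than $H(b)\le\log K$ about either. There are finitely many pools, so for small enough $\xi$ both strategies begin with the third experiment.

Except with probability $T\xi$, every use of that experiment returns $a^*$. Each trial changes posterior odds by a factor of at most $9$. The leader's final odds against any other member are therefore at least $9^{-T}/\xi$. If $\xi<9^{-T}/K$, the leader has more than half of the posterior mass, and both strategies output its label.

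Take also $\xi\le\delta/(2T)$. Each strategy is then correct with probability at most $\frac12+\delta$, so its expected gap is at least $0.8(\frac12-\delta)\ge0.4-\delta$. $\square$
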